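\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lexp}{\textbf{LExp}}
\newcommand{\fexp}{\textbf{FExp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{Web Links Selection with a Threshold on Every Page: The Regret--Violation Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Chen, Huang and Lui studied how to learn the most profitable links for a homepage whose total Click-Through Rate (CTR) must exceed a threshold. For $2$-level feedback they obtained regret $O(T^{2/3})$ and violation $O(T^{5/6})$, and both have since been reduced to $\tilde O(\sqrt T)$. They also proposed an $n$-level problem in which every inner page has its own threshold. We show that no such improvement exists for $n\ge3$ if a page gives feedback only when a user clicks through to it. Let each page have $L$ slots and threshold $h\le L-1$. The least worst-case violation compatible with regret $R$, for $\sqrt T\lesssim R\le T$, is
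\[
\Theta\big(T^{1-1/n}+T/R^{1/(n-1)}\big).
\]
If $L-1<h<L$, it is $\Theta(T/\sqrt R)$ for every $n\ge3$. In the first case the pair $(T^{2/3},T^{5/6})$ is Pareto optimal at five levels and unattainable from six levels on. The lower bound holds for all algorithms, even with known revenues. We match it without logarithmic factors against adversarial revenues. We also determine the frontier when thresholds vary with depth and when violations are discounted by a power $\alpha<1/2$ of a page's traffic.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A visitor to a shopping or news website often passes through several pages before producing any revenue. The homepage leads to a category, the category to a list, and the list to a product. Each page has room for only a few links. The operator wants links that bring revenue, and also wants each page to remain attractive.

Cai, Chen, Huang and Lui~\cite{cai} modeled this task as a constrained bandit problem with \emph{multi-level feedback}. With two levels, one selects $L$ out of $K$ links to maximize the sum of their CTRs times their potential revenues, subject to a threshold $h$ on the sum of their CTRs. The CTRs are stationary and the revenues need not be. Their algorithm \lexp{} has regret $O(T^{2/3})$ and constraint violation $O(T^{5/6})$ in $T$ rounds. Later work reached $\tilde O(\sqrt T)$ for both quantities, for stationary revenues~\cite{conucb} and for adversarial rewards under stochastic constraints in general~\cite{stradi24}. Such rates also hold in constrained Markov decision processes (MDPs) of any fixed depth~\cite{efroni,stradi24,zuo}.

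The authors of~\cite{cai} further proposed to treat each linked page as a ``pseudo homepage'' with its own pool, slots and threshold, and to repeat this to obtain $n$ levels. The proposal is restated in~\cite{conucb}, but neither paper proves a bound for it. How small can the regret and the violation be in this problem?

The difficulty is that a page teaches us nothing until a user reaches it. One would like to remove pages that are seldom reached. However, removing a link with CTR $v$ can leave its \emph{parent} short of the threshold by $v$. An algorithm that aims at violation $vT$ may therefore have to keep every link whose CTR is somewhat above $v$. After $n-2$ such links lies a page that receives about $v^{n-2}T$ visits, while meeting its own threshold to within $v$ takes $v^{-2}$ visits. This suggests $v^nT\gtrsim1$. A regret requirement makes matters worse, since it forces the algorithm to keep still rarer pages for their revenue. We prove that these two effects determine the whole trade-off.

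\noindent
{\bf Contributions:} (i)~We specify feedback and violation for the $n$-level problem, and introduce a recursion of \emph{traffic floors} that governs its difficulty (Sec.~\ref{sec:model}). (ii)~We prove a lower bound for all algorithms, which rules out simultaneous $\tilde O(\sqrt T)$ regret and violation by a polynomial factor for every $n\ge3$ (Sec.~\ref{sec:lower}). (iii)~We give an algorithm, \fexp{}, that matches this bound up to constants independent of $T$ (Sec.~\ref{sec:alg}). (iv)~We compute the resulting frontier, show that it jumps at $h=L-1$, and compare it with the rates of~\cite{cai} (Sec.~\ref{sec:frontier}).

\section{Model}
\label{sec:model}
In this section, we first state the $n$-level problem of~\cite[Sec.~II-B]{cai} as a bandit problem. We then define the recursion that appears in both of our bounds.

\subsection{Bandit Formulation ({\small Constrained $n$-level Feedback})}
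Fix $n\ge3$. The pages form a tree of depth $n-1$ whose root $o$ is the homepage. We write $|u|$ for the depth of $u$. A page $u$ of depth $j\le n-2$ is a \emph{frame}. It has a set $\cC(u)$ of $K_j$ children, room for $L_j$ links, and a threshold $h_j$, where
\[
1\le L_j<K_j,\qquad 0<h_j<L_j .
\]
We identify each page $w\ne o$ with the link leading to it, which has an unknown CTR $a_w\in[0,1]$. Every frame $u$ is assumed to be feasible: it has a set $J_u$ of $L_{|u|}$ links with total CTR at least $h_{|u|}$. Each leaf $w$ has an arbitrary sequence of potential revenues $b_w^t\in[0,1]$, fixed in advance.

The clicks $A_w(t)\sim\mathrm{Bernoulli}(a_w)$ are independent over $w$ and $t$. Let $Z_w(t)$ be the product of the clicks on the path from $o$ to $w$. Its mean $q_w$ is the product of the CTRs on that path, and we call it the \emph{traffic} of $w$. Thus $Z_o(t)=q_o=1$.

At each time $t\le T$ the algorithm \emph{publishes} a set $\cI_t$ of pages. This set is a subtree containing $o$, in which each frame of depth $j$ has at most $L_j$ children. A published page $w$ is \emph{visited} if $Z_w(t)=1$. The algorithm observes which published pages are visited, and it observes and earns $b_w^t$ at each visited leaf.

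Let $\bm x_t$ be the vector of publication probabilities given the past. It lies in the set $\mathcal X$ of vectors $\bm x\ge0$ with $x_o=1$ such that, for all frames $u$,
\[
x_w\le x_u\ \ (w\in\cC(u)),\qquad \sum\nolimits_{w\in\cC(u)}x_w\le L_{|u|}x_u .
\]
Conversely, any $\bm x\in\mathcal X$ can be sampled from the root down by applying dependent rounding~\cite{gandhi} to the ratios $x_w/x_u$. This rounding preserves the marginals and selects at most the ceiling of their sum. The \emph{deficit} of frame $u$ is
\[
\delta_u(\bm x)=h_{|u|}x_u-\sum\nolimits_{w\in\cC(u)}a_wx_w ,
\]
so a frame is held to its threshold only when it is published. We call $\bm x\in\mathcal X$ \emph{feasible} if no deficit is positive. Let $g_w^t=q_wb_w^t$ at the leaves; inner products with $\bm g_t$ run over the leaves. For a fixed $\alpha\in[0,1/2)$, define
\begin{align}
\Reg(T)&=\max_{\bm x\text{ feasible}}\sum_{t=1}^T\bm g_t^{\intercal}\bm x-\Ex\sum_{t=1}^T\bm g_t^{\intercal}\bm x_t,\\
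\Vio(T)&=\sum_{u\text{ frame}}q_u^\alpha\Big[\Ex\sum_{t=1}^T\delta_u(\bm x_t)\Big]_+, \label{eq:vio}
\end{align}
where $[s]_+=\max(s,0)$ and $0^0=1$. The main case is $\alpha=0$, which applies the violation of~\cite{cai} to each frame. A positive $\alpha$ discounts the frames that few users see.

The feedback and the violation for $n\ge3$ are not specified in~\cite{cai}, so the choices above are ours. The formal $2$-level model there reveals the revenue even without a click. However, \lexp{} uses only the click and the compound reward, which is exactly our feedback for $n=2$. Sec.~\ref{sec:choices} examines the alternatives.

The symbols $\lesssim,\gtrsim,\asymp,O,\Theta$ hide positive constants that depend only on $n$, $\alpha$ and the numbers $K_j,L_j,h_j$. We do not optimize these constants.

\subsection{Traffic Floors}
Call depth $j$ \emph{low} if $h_j\le L_j-1$, and \emph{high} otherwise. The experiments of~\cite{cai}, with $L=20$ and $h=5$, are in the low case. At a high depth every link in $J_u$ has CTR at least
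\[
c_j=h_j-L_j+1>0 .
\]
At a low depth a link with arbitrarily small CTR can be indispensable.

For a per-round regret target $r>0$ and violation target $v>0$, define the \emph{floors} $\tau_j=\tau_j(r,v)$ by $\tau_0=1$ and
\begin{equation}
\label{eq:floor}
\tau_{j+1}=\begin{cases}
\min\{r,\ \tau_j,\ v\tau_j^{1-\alpha}\}&\text{if $j$ is low},\\
\min\{r,\ \tau_j\}&\text{if $j$ is high}.
\end{cases}
\end{equation}
Informally, $\tau_j$ is the smallest traffic at which a page of depth $j$ may have to be kept. Write $\tau=\tau_{n-2}$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that regret $O(rT)$ and violation $O(vT)$ are jointly achievable if and only if
\[
r^2T\gtrsim1\qquad\text{and}\qquad v^2\,\tau^{1-2\alpha}\,T\gtrsim1 .
\]

\section{Lower Bound \& Analysis}
\label{sec:lower}
In this section, we first describe the frames from which the hard instances are built. We then chain them together to prove the lower bound.

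\subsection{Four Kinds of Frames}
Let $p_j=h_j/L_j\in(0,1)$, and number the links of a frame of depth $j$ from $1$ to $K_j$.
\begin{enumerate}
\item In a \emph{plain} frame, every CTR is $p_j$.
\item In a \emph{forcing} frame, link $1$ has CTR $\epsilon\le p_j$, links $2,\dots,L_j$ share $h_j-\epsilon$ equally, and the rest have CTR $0$. If $j$ is high we require $\epsilon=p_j$, so all CTRs are at most $1$ in both cases.
\item In a \emph{bait} frame, link $1$ has CTR $\epsilon$ and the rest have CTR $1$.
\item A \emph{test} frame has a gap $\Delta\le p_j/2$ and a label $\theta\in\{1,2\}$. Link $\theta$ has CTR $p_j-\Delta$, the other links among $1,\dots,L_j+1$ have CTR $p_j$, and the rest have CTR $0$.
\end{enumerate}
All four kinds are feasible. Except in a bait frame, the $L_j$ largest CTRs sum to exactly $h_j$. The deficits of these frames are therefore never negative and cannot cancel over time.

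\begin{lemma}
\label{lem:test}
For each constant $\mu\in(0,1]$ there is a constant $c>0$ with the following property. Let two instances differ only in the label of a test frame $u$ with $q_u>0$ and gap $\Delta=c\min\{1,(q_uT)^{-1/2}\}$. If an algorithm publishes $u$ at least $\mu T$ times in expectation under label $1$, then $\Ex\sum_t\delta_u(\bm x_t)\ge\mu\Delta T/4$ under one of the two labels.
\end{lemma}
\begin{proof}
Reveal all clicks of each round, except that the clicks on links $1$ and $2$ of $u$ are revealed only if $Z_u(t)=1$. These data determine every $Z_w(t)$. The KL divergence between their two laws is $O(q_u\Delta^2)$ per round. By Pinsker's inequality, for small $c$ the two laws of the whole interaction are within total variation distance $\mu/2$.

Let $N_\theta$ count the rounds in which $u$ is published with a set of links other than $\{1,\dots,L_{|u|}+1\}\setminus\{\theta\}$. Under label $\theta$, each such round has deficit at least $\Delta$. Every publication of $u$ is counted by $N_1$ or $N_2$, so
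\[
\Ex_1N_1+\Ex_2N_2\ge\Ex_1[N_1+N_2]-\mu T/2\ge\mu T/2 .\qedhere
\]
\end{proof}

\subsection{Regret and Violation Lower Bound}
\begin{theorem}
\label{thm:lower}
Let $r,v>0$. If an algorithm has $\Reg(T)\le rT$ and $\Vio(T)\le vT$ on every instance, then
\[
r\gtrsim T^{-1/2}\qquad\text{and}\qquad v\gtrsim T^{-1/2}\,\tau^{\alpha-1/2}.
\]
This holds even if the revenues are known and constant in time, and the algorithm sees $Z_w(t)$ for unpublished pages too.
\end{theorem}
\begin{proof}
Let $H=h_1\cdots h_{n-2}$. First make the homepage a test frame and all other frames plain, and set all revenues to $1$. The optimum is $Hh_0$ per round, and $\bm x$ earns at most $H(h_0-\delta_o(\bm x))$. Lemma~\ref{lem:test} with $\mu=1$ gives $r\gtrsim T^{-1/2}$.

For the second claim, let $\kappa\ge1$ be a large constant to be fixed below. If $\kappa v>1$, then \eqref{eq:floor} gives $\tau\gtrsim\min\{r,1\}\gtrsim T^{-1/2}$, and the claim is immediate. So assume $\kappa v\le1$. From here until the last sentence of the proof, hidden constants do not depend on $\kappa$.

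\emph{Choosing the traffic.} Put $s_j=\tau_j(\kappa r,\kappa v)$. By induction, $s_j\le\kappa^j\tau_j(r,v)$. Let $i=1$ if $s_1=\kappa r$, and $i=0$ otherwise. For $j\ge i$, the term $\kappa r$ can be omitted from the minimum that defines $s_{j+1}$. There are two cases.

(a) If $s_i^\alpha<\kappa v$, then $i=1$, and \eqref{eq:floor} gives $s_j=s_1$ for all $j\ge1$. We set $k=1$.

(b) If $s_i^\alpha\ge\kappa v$, we set $k=n-2$. Then
\begin{equation}
\label{eq:inv}
s_j^\alpha\ge\kappa v\qquad\text{and}\qquad s_{j+1}\ge\kappa v\,s_j^{1-\alpha},
\end{equation}
for $i\le j\le k$ and $i\le j<k$ respectively. Indeed, the first inequality says $s_j\ge\kappa vs_j^{1-\alpha}$, which implies the second. Together they give $s_{j+1}^\alpha\ge(\kappa v)^\alpha(s_j^\alpha)^{1-\alpha}\ge\kappa v$.

In both cases $s_k=s_{n-2}$.

\emph{The instances.} Let $u_0=o$, and let $u_{j+1}$ be the first child of $u_j$. For $j<k$, give the link to $u_{j+1}$ the CTR $\epsilon_j=p_js_{j+1}/s_j$, so that $q_{u_j}\asymp s_j$ for $j\le k$. Make $u_0$ a bait frame if $i=1$. Make $u_j$ a forcing frame for $i\le j<k$; this is allowed because $s_{j+1}=s_j$ when such a $j$ is high. Make $u_k$ a test frame and all remaining frames plain. Leaves below $u_1$ have revenue $1$, and the other leaves have revenue $0$.

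\emph{The test frame must be published.} Fix either label. Let $T_j$ be the expected number of publications of $u_j$, and let $\mu=\min\{1,L_0-h_0\}$. If $i=0$, then $T_i=T$. If $i=1$, consider publishing $u_1$ with probability $\mu$, filling the remaining homepage slots with links of CTR $1$, and using $J_u$ at every other frame. This is feasible and earns $\mu\epsilon_0H$ per round. The algorithm earns at most $\epsilon_0HT_1$ in total. Since $\epsilon_0=p_0\kappa r$, the regret bound gives
\[
T_1\ge\mu T-\frac{rT}{\epsilon_0H}=\mu T-O(T/\kappa).
\]
For $i\le j<k$, publishing $u_j$ without $u_{j+1}$ causes a deficit of at least $\epsilon_j$. By \eqref{eq:inv},
\[
vT\ge q_{u_j}^\alpha\epsilon_j\,(T_j-T_{j+1})\gtrsim\kappa v\,(T_j-T_{j+1}).
\]
Hence $T_k\ge\mu T-O(T/\kappa)\ge\mu T/2$ for large $\kappa$.

\emph{The test frame cannot be learned.} Choose the gap as in Lemma~\ref{lem:test} for the constant $\mu/2$. The lemma gives
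\begin{equation}
\label{eq:last}
v\gtrsim s_k^\alpha\min\{1,(s_kT)^{-1/2}\}.
\end{equation}
For large $\kappa$ we have $s_kT\ge1$. In case (a) this is because $s_kT=\kappa rT\gtrsim\kappa$. In case (b), $s_kT<1$ would give $v\gtrsim\kappa v$ by \eqref{eq:inv} and \eqref{eq:last}. Fixing such a $\kappa$ and using $s_k\le\kappa^{n-2}\tau$ in \eqref{eq:last} completes the proof.
\end{proof}

\section{Algorithm \& Analysis}
\label{sec:alg}
In this section, we first present \fexp{} (``Floored Exponential weights''). We then show that it attains the bound of Theorem~\ref{thm:lower}.

\subsection{Constrained Bandit Algorithm}
Like the algorithms in~\cite{stradi24,stradi26}, \fexp{} runs mirror descent over an optimistic estimate of the feasible set. In addition, it must decide which pages to give up, and it must confine the cost of a wrong estimate to the part of the site where it occurs.

\emph{Indices.} Let $w$ be a link of frame $u$. Suppose that before time $t$ it was published $M$ times, and that in those rounds $u$ was visited $N$ times and $w$ was visited $S$ times. Its index is $U_w^t=1$ if $N=0$, and otherwise
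\begin{equation}
\label{eq:index}
\begin{aligned}
U_w^t&=\min\big\{1,\ S/N+\sqrt{\ell/N}\big\},\\
\ell&=2\ln(T/M)+\ln\big(1+N/(rT)\big).
\end{aligned}
\end{equation}
The first term of $\ell$ follows MOSS~\cite{moss}. The second makes errors rarer on pages with more traffic.

\emph{Closing links.} Let $m_0=0$ and $m_j=m_{j-1}+\lceil1/\tau_j\rceil$, so that $1/r\le m_j\lesssim1/\tau_j$ for $1\le j\le n-2$. A frame $w\ne o$ becomes permanently \emph{dormant} if it completes its first $m_{|w|}$ publications without a visit. Leaves are never dormant. A link $w$ of a frame of depth $j$ is \emph{closed} at time $t$ if $w$ is dormant and either $j$ is low or $U_w^t<c_j/2$. Otherwise it is \emph{open}.

\emph{Decision sets.} For a frame $u$ of depth $j$, let $h_u^t$ be the minimum of $h_j$ and the largest total index of at most $L_j$ open links of $u$. Let $\mathcal S_t$ consist of those $\bm x\in\mathcal X$ that vanish on closed links and satisfy
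\[
\sum\nolimits_{w\in\cC(u)}U_w^tx_w\ge h_u^tx_u\quad\text{for all frames }u .
\]
This polytope is nonempty, since each frame can use its open links of largest index. Let $\mathcal Q_t$ consist of the nonnegative vectors $\bm y$, indexed by the leaves, such that $\bm y\le\bm x$ on the leaves for some $\bm x\in\mathcal S_t$. Algorithm~\ref{alg:fexp} projects onto $\mathcal Q_t$ in the divergence
\[
D(\bm y,\bm\eta)=\sum\nolimits_w\big(y_w\ln(y_w/\eta_w)-y_w+\eta_w\big),
\]
where a term is $\eta_w$ if $y_w=0$, and is infinite if $y_w>0=\eta_w$.

\begin{algorithm}[t]
\caption{\fexp{} ($r,v$)}
\label{alg:fexp}
\begin{algorithmic}[1]
\Statex \textbf{Init:} $\bm\eta_1=\bm1$, $\zeta=T^{-1/2}$
\For{$t=1,\dots,T$}
\State Update the indices, closed links, $\mathcal S_t$ and $\mathcal Q_t$
\State $\bm y_t=\arg\min_{\bm y\in\mathcal Q_t}D(\bm y,\bm\eta_t)$
\State Choose $\bm x_t\in\mathcal S_t$ with $\bm x_t\ge\bm y_t$ on the leaves
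\State Sample $\cI_t$ with marginals $\bm x_t$ and publish it
\For{each leaf $w$}
\State $\hat g_w^t=\begin{cases}1-(1-Z_w(t)b_w^t)/x_w^t&\text{if }w\in\cI_t\\1&\text{otherwise}\end{cases}$
\State $\eta_w^{t+1}=y_w^t\exp(\zeta\hat g_w^t)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret and Violation Analysis}
\begin{theorem}
\label{thm:upper}
For $r,v\in(0,1]$, Algorithm~\ref{alg:fexp} satisfies, on every instance,
\[
\Reg(T)\lesssim\sqrt T+rT,\qquad \Vio(T)\lesssim vT+\sqrt T\,\tau^{\alpha-1/2}.
\]
The second bound also holds for the larger quantity $\sum_uq_u^\alpha\,\Ex\sum_t[\delta_u(\bm x_t)]_+$, which allows no cancellation.
\end{theorem}

We need two lemmas. The first controls the total estimation error at a frame $u$,
\begin{align*}
W_u=\sum_{t=1}^T\sum_{w\in\cC(u)}\Big(&\one(w\in\cI_t)[U_w^t-a_w]_+\\[-6pt]
&+\one(u\in\cI_t)[a_w-U_w^t]_+\Big).
\end{align*}

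\begin{lemma}
\label{lem:index}
Let $u$ be a frame with $q_u>0$. The probability that $U_w^t<a_w$ for some $t\le T$ and $w\in\cC(u)$ is $O(r/q_u)$. Moreover, $\Ex W_u^2\lesssim(T/q_u)\ln(e+q_u/r)$.
\end{lemma}
\begin{proof}
Fix $w\in\cC(u)$ and write $q=q_u$, $a=a_w$. List the pairs $(Z_u(t),A_w(t))$ at the successive publications of $w$, and pad the list with independent copies. Since $\cI_t$ is chosen before the clicks of round $t$, the list is i.i.d., with independent Bernoulli components of means $q$ and $a$. For $M\le T$, let $U(M)$ be the index computed from its first $M$ entries.

Condition on the visit indicators in the list. For $k\ge0$, let $\nu_k$ be the minimum of $T$ and the position of the $2^{k+1}$-th visit. Whenever $2^k\le N<2^{k+1}$, we have $M\le\nu_k$ and so
\[
e^{-\ell}\le\beta_k:=(\nu_k/T)^2\min\{1,rT/2^k\}.
\]
If $U(M)<a-\xi$ for such an $M$, where $\xi\ge0$, then
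\[
aN-S>2^k\xi+\sqrt{2^k\ln(1/\beta_k)} .
\]
By Hoeffding's maximal inequality, $aN-S$ exceeds $z\ge0$ for some $N\le2^{k+1}$ with probability at most $e^{-z^2/2^k}$. Therefore
\begin{equation}
\label{eq:tail}
\Pr\Big(\min_{M\le T}U(M)<a-\xi\Big)\le\sum\nolimits_k\Ex[\beta_k]\,e^{-2^k\xi^2}.
\end{equation}
The waiting time for $m$ visits has second moment at most $2m^2/q^2$. Splitting the following sum at $2^k=qT$ gives
\[
\sum_k2^{-k}\,\Ex\Big[\frac{\nu_k^2}{T^2}\Big]\le\sum_k\min\Big\{2^{-k},\frac{8\cdot2^k}{(qT)^2}\Big\}\le\frac{18}{qT}.
\]
At $\xi=0$, the right side of \eqref{eq:tail} is thus at most $18r/q$, which proves the first claim. Integrating \eqref{eq:tail} against $2\xi\,d\xi$ gives
\begin{equation}
\label{eq:under}
\Ex\max_{M\le T}[a-U(M)]_+^2\le18/(qT).
\end{equation}

Now fix $M\ge1$. Chebyshev's inequality gives $\Pr(N<qM/2)\le4/(qM)$. On the complementary event we use $[U(M)-a]_+^2\le2(S/N-a)^2+2\ell/N$. Given $N$, the first term has mean at most $1/(2N)$, and $\ell/N$ decreases in $N$. Hence
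\begin{equation}
\label{eq:over}
\Ex[U(M)-a]_+^2\lesssim\frac{\ln(T/M)+\ln(e+q/r)}{qM}.
\end{equation}
The contribution of $w$ to $W_u$ is at most
\[
1+\sum\nolimits_{M=1}^T[U(M)-a]_++T\max_{M\le T}[a-U(M)]_+ .
\]
The second claim follows from \eqref{eq:under}, \eqref{eq:over}, Minkowski's inequality, and $\sum_{M\le T}\sqrt{\ln(eT/M)/M}\lesssim\sqrt T$.
\end{proof}

The second lemma shows that closing a link can displace only links that are no more attractive than a dormant one.

\begin{lemma}
\label{lem:refill}
Let $u$ be a frame of depth $j$ with $U_w^t\ge a_w$ for all $w\in\cC(u)$. Let $G$ be the set of links of $u$ whose CTR exceeds that of every dormant link of $u$. Let $\bm z^*\in[0,1]^{\cC(u)}$ satisfy $\sum_wz_w^*\le L_j$ and $\sum_wa_wz_w^*\ge h_j$. Then some $\bm z\in[0,1]^{\cC(u)}$ vanishes on closed links, is at least $\bm z^*$ on $G$, and satisfies $\sum_wz_w\le L_j$ and $\sum_wU_w^tz_w\ge h_u^t$.
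\end{lemma}
\begin{proof}
The links in $G$ are open and have larger CTRs than the others. If $|G|\ge L_j$, move all the mass of $\bm z^*$ outside $G$ onto $G$. There is room to do so, and the total CTR does not decrease.

If $|G|<L_j$, let $\sigma$ be the largest CTR outside $G$. Form a set $J$ by adding to $G$ the $L_j-|G|$ other open links of largest index, or all of them if there are fewer. Let $\bm z$ be the indicator of $J$. If no open link outside $J$ has index above $\sigma$, then $J$ maximizes the total index, which is therefore at least $h_u^t$. Otherwise $|J|=L_j$ and all added links have index above $\sigma$, so
\[
\sum_{w\in J}U_w^t\ge\sum_{w\in G}(a_w-\sigma)+L_j\sigma\ge\sum_wa_wz_w^*\ge h_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Regret.} Let $\bm x^*$ be an optimal feasible vector. Call a link $w$ of a frame $u$ \emph{spoiled} at time $t$ if
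\begin{enumerate}
\item some link of $u$ has had an index below its CTR at some time up to $t$, or
\item some link $w'$ of $u$ with $a_{w'}\ge a_w$ is dormant.
\end{enumerate}
Let $\bm y_t^*$ equal $\bm x^*$ at the leaves whose path has no spoiled link, and $0$ at the other leaves. This vector is determined before round $t$. Each coordinate changes at most once, and it changes to $0$.

We have $\bm y_t^*\in\mathcal Q_t$. To see this, build $\bm x\in\mathcal S_t$ from the root down. At a frame $u$ with $x_u^*>0$ and no index below its CTR, take the ratios $x_w/x_u$ from Lemma~\ref{lem:refill}, applied to $z_w^*=x_w^*/x_u^*$. At the other frames, use the open links of largest index. Multiplying the ratios along a path without spoiled links shows that $\bm x\ge\bm y_t^*$ on the leaves.

A leaf lost for reason 1 has traffic at most $q_u$, and that event has probability $O(r/q_u)$ by Lemma~\ref{lem:index}. A leaf lost for reason 2 has traffic at most $q_{w'}$, and $w'$ becomes dormant with probability at most $e^{-q_{w'}/r}\le r/q_{w'}$. Leaves with zero traffic contribute nothing. Hence
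\begin{equation}
\label{eq:lost}
\Ex\sum\nolimits_t\bm g_t^{\intercal}(\bm x^*-\bm y_t^*)\lesssim rT .
\end{equation}

Since $\bm y_t^*$ lies in the convex set $\mathcal Q_t$, the Pythagorean inequality for entropic projections gives $D(\bm y_t^*,\bm y_t)\le D(\bm y_t^*,\bm\eta_t)$. As $\zeta\hat g_w^t\le1$ and $e^s\le1+s+s^2$ for $s\le1$,
\begin{align*}
D(\bm y_t^*,\bm\eta_{t+1})\le{}&D(\bm y_t^*,\bm\eta_t)-\zeta\hat{\bm g}_t^{\intercal}(\bm y_t^*-\bm y_t)\\
&+\zeta^2\sum\nolimits_wy_w^t(\hat g_w^t)^2 .
\end{align*}
Replacing $\bm y_t^*$ by $\bm y_{t+1}^*$ raises the left side by at most $\eta_w^{t+1}\le e$ for each coordinate $w$ that is set to $0$. Also $D(\bm y_1^*,\bm1)=O(1)$. So all these divergences are finite, and summing over $t$ yields
\[
\sum\nolimits_t\hat{\bm g}_t^{\intercal}(\bm y_t^*-\bm y_t)\le O(1/\zeta)+\zeta\sum\nolimits_{t,w}y_w^t(\hat g_w^t)^2 .
\]
If $x_w^t>0$, then given the past $\hat g_w^t$ has mean $g_w^t$ and second moment at most $1+1/x_w^t$. If $x_w^t=0$, then $y_w^t=0$ and $\hat g_w^t=1\ge g_w^t$. Using $y_w^t\le x_w^t$, we obtain
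\[
\Ex\sum\nolimits_t\bm g_t^{\intercal}(\bm y_t^*-\bm x_t)\lesssim1/\zeta+\zeta T=2\sqrt T .
\]
Adding \eqref{eq:lost} proves the regret bound.

\emph{Violation.} Put $\Phi=\sqrt T\tau^{\alpha-1/2}$ and fix a frame $u$ of depth $j$. From $\bm x_t\in\mathcal S_t$ and the feasibility of $J_u$,
\begin{align*}
\delta_u(\bm x_t)&\le(h_j-h_u^t)x_u^t+\sum_{w\in\cC(u)}[U_w^t-a_w]_+x_w^t,\\
h_j-h_u^t&\le\sum_{w\in\cC(u)}[a_w-U_w^t]_++\sum_{w\in J_u\text{ closed}}a_w .
\end{align*}
If $j$ is high, a closed $w\in J_u$ has $a_w\ge c_j>2U_w^t$, so $a_w\le2[a_w-U_w^t]_+$. Consequently
\begin{equation}
\label{eq:split}
\Ex\sum\nolimits_t[\delta_u(\bm x_t)]_+\le3\,\Ex W_u+\Ex Y_u,
\end{equation}
where $Y_u=0$ if $j$ is high, and otherwise
\[
Y_u=\sum\nolimits_t\one(u\in\cI_t)\sum\nolimits_{w\in\cC(u)\text{ dormant at }t}a_w .
\]

Call a link $w$ of a frame of depth $i$ \emph{removable} if $i$ is low or $a_w<c_i/4$. Let $f$ be the deepest page on the path from $o$ to $u$, including $u$, whose link is removable. Let $f=o$ if there is none. Then $q_u\le q_f\lesssim q_u$. Let $\cE$ be the event that $f$ is visited in one of its first $m_{|f|}$ publications, or the sure event if $f=o$. If $f\ne o$ then $\Pr(\cE)\le m_{|f|}q_f$, and if $f=o$ then $q_u\gtrsim1$. In both cases
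\begin{equation}
\label{eq:survive}
\Pr(\cE)\lesssim\min\{1,q_u/\tau_j\}.
\end{equation}
We bound the right side of \eqref{eq:split} in three parts.

\emph{(i) The error $W_u$ on $\cE$.} If $q_u=0$, then $\cE$ is a null event. Otherwise let $\xi=q_u/\tau$. By Cauchy--Schwarz, Lemma~\ref{lem:index}, \eqref{eq:survive} and $\tau\le\min\{r,\tau_j\}$,
\[
q_u^\alpha\,\Ex[W_u\one_{\cE}]\lesssim\Phi\,\xi^{\alpha-1/2}\sqrt{\min\{1,\xi\}\ln(e+\xi)}\lesssim\Phi .
\]
The last step holds for all $\xi>0$ because $0\le\alpha<1/2$.

\emph{(ii) The loss $Y_u$ on $\cE$.} We may assume that $j$ is low and $j\le n-3$, since otherwise $Y_u=0$. Let $w\in\cC(u)$. Every publication of $w$ is a publication of $f$, and $m_{|f|}\le m_j$. So $\cE$ is decided before the publications of $w$ numbered $m_j+1,\dots,m_{j+1}$, all of which must go unvisited for $w$ to become dormant. With \eqref{eq:survive}, this gives
\[
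\Pr(\cE,\ w\text{ becomes dormant})\lesssim(q_u/\tau_j)^{1-\alpha}e^{-q_w/\tau_{j+1}} .
\]
Multiply by $q_u^\alpha a_wT$, use $q_ua_w=q_w$, and sum over $w$:
\begin{align*}
q_u^\alpha\,\Ex[Y_u\one_{\cE}]&\lesssim T\tau_j^{\alpha-1}\sum\nolimits_wq_we^{-q_w/\tau_{j+1}}\\
&\lesssim T\tau_j^{\alpha-1}\tau_{j+1}\le vT,
\end{align*}
where the last step is \eqref{eq:floor}.

\emph{(iii) The complement of $\cE$.} Here $f\ne o$. Let $u'$ be the parent of $f$. The sum $W_u+Y_u$ is at most $2K_j$ times the number of publications of $f$. Let $F$ count those among the first $m_{|f|}$ publications of $f$ that precede its first visit. Then $\Ex F\le\min\{m_{|f|},T,1/q_f\}$, and so
\[
q_u^\alpha\,\Ex F\le\min\{m_{|f|},T\}^{1-\alpha}\le\sqrt T\,m_{|f|}^{1/2-\alpha}\lesssim\Phi .
\]
Outside $\cE$, any publication not counted by $F$ occurs while $f$ is dormant but open. This requires that $|u'|$ is high and
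\[
U_f^t\ge c_{|u'|}/2>a_f+c_{|u'|}/4 .
\]
There are $O(W_{u'})$ such publications. Since $q_u\le q_{u'}$,
\[
q_u^\alpha\,\Ex[(W_u+Y_u)\one_{\cE^c}]\lesssim\Phi+q_{u'}^\alpha\,\Ex W_{u'} .
\]

As $|u'|<|u|$, parts (i) and (iii) give $q_u^\alpha\,\Ex W_u\lesssim\Phi$ by induction on the depth. Parts (ii) and (iii) then give $q_u^\alpha\,\Ex Y_u\lesssim vT+\Phi$. Substituting in \eqref{eq:split} and summing over the frames completes the proof.
\end{proof}

\section{The Frontier}
\label{sec:frontier}
In this section, we first solve the recursion \eqref{eq:floor} and compare the outcome with the rates of \lexp{}. We then identify the features of the model on which the outcome depends.

\subsection{Comparative Study of the Rates}
Let $V^*(R)$ be the infimum of the worst-case violation over all algorithms whose worst-case regret is at most $R$. By Theorem~\ref{thm:lower}, no algorithm qualifies unless $R\gtrsim\sqrt T$.

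\begin{corollary}
\label{cor:main}
Let $\alpha=0$, and let $\lambda$ be the number of low depths among $1,\dots,n-3$. There is a constant $C$ such that, for $C\sqrt T\le R\le T$,
\[
V^*(R)\asymp\frac{T}{R^{1/(\lambda+2)}}+\one(\text{depth $0$ is low})\;T^{1-1/(\lambda+3)} .
\]
In particular, $V^*(R)\asymp T/R^{1/(n-1)}+T^{1-1/n}$ if all depths are low, and $V^*(R)\asymp T/\sqrt R$ if all are high.
\end{corollary}
\begin{proof}
For $r,v\le1$, we have $\tau=v^\lambda\min\{r,v\}$ if depth $0$ is low, and $\tau=v^\lambda r$ otherwise. For the lower bound we may assume $v\le1$. Take $r=R/T$ in Theorem~\ref{thm:lower} and solve $v^2\tau T\gtrsim1$ for $v$. For the upper bound, apply Theorem~\ref{thm:upper} with $r$ a small constant multiple of $R/T$, and with the $v\le1$ that solves $v^2\tau T=1$.
\end{proof}

\begin{table}[t]
\centering
\caption{Exponent of $T$ in the optimal violation $V^*(R)$ for $\alpha=0$.}
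\label{tab:rates}
\begin{tabular}{llccc}
\toprule
Depths & Levels & $R\asymp T^{1/2}$ & $R\asymp T^{2/3}$ & $R\asymp T$\\
\midrule
all low & $n=3$ & $3/4$ & $2/3$ & $2/3$\\
 & $n=4$ & $5/6$ & $7/9$ & $3/4$\\
 & $n=5$ & $7/8$ & $\mathbf{5/6}$ & $4/5$\\
 & $n=6$ & $9/10$ & $13/15$ & $5/6$\\
 & $n=7$ & $11/12$ & $8/9$ & $6/7$\\
\midrule
all high & $n\ge3$ & $3/4$ & $2/3$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} shows how far the guarantee $(T^{2/3},T^{5/6})$, proved in~\cite{cai} for $n=2$, can be carried when all depths are low. It can be improved for $n=3$ and $n=4$. For $n=5$ it is achievable, and neither rate can be lowered without raising the other. For $n\ge6$ no algorithm achieves it. For $n\ge7$, violation $O(T^{5/6})$ is impossible even if revenue is ignored, as the next corollary shows.

\begin{corollary}
Let all depths be low, let $0\le\alpha<1/2$, and put
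\[
\rho=2+(1-2\alpha)\sum\nolimits_{i=0}^{n-3}(1-\alpha)^i .
\]
Every algorithm has worst-case violation $\gtrsim T^{1-1/\rho}$, and some algorithm has both regret and violation $O(T^{1-1/\rho})$.
\end{corollary}
\begin{proof}
For $v\le\min\{r,1\}$, the recursion \eqref{eq:floor} gives $v^2\tau^{1-2\alpha}=v^\rho$. Apply Theorem~\ref{thm:lower} with $r=\prod_jL_j$, for which the regret hypothesis always holds. Apply Theorem~\ref{thm:upper} with $r=v=T^{-1/\rho}$.
\end{proof}

Here $\rho=n$ for $\alpha=0$, and $\rho>2$ for every $\alpha<1/2$. The polynomial gap above $\sqrt T$ therefore survives every such discount on rarely visited pages.

\subsection{Role of the Modeling Choices}
\label{sec:choices}
\noindent
{\bf $\bullet$ Stronger discounts.} Suppose $\alpha\ge1/2$, and run \fexp{} with $r=T^{-1/2}$ and without making any page dormant. The regret proof is unchanged, and $Y_u=0$. Then \eqref{eq:split} and Lemma~\ref{lem:index} give violation $O(\sqrt{T\ln T})$ with regret $O(\sqrt T)$. So the polynomial gap disappears exactly at $\alpha=1/2$.

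\noindent
{\bf $\bullet$ Feedback without visits.} Suppose $A_w(t)$ were revealed for every published link, whether or not its frame was visited. The same variant could then use all $M$ samples in \eqref{eq:index}, and Lemma~\ref{lem:index} would hold with $q_u$ replaced by $1$. This gives the same two rates for $\alpha=0$.

\noindent
{\bf $\bullet$ Empty slots.} We let a frame show fewer than $L_j$ links. With two levels this makes no difference, since an extra link never hurts. With more levels it is necessary when $\alpha=0$ and depth $0$ is low. To see this, give $L_0-1$ homepage links CTR $1$. Let the others have CTR $0$ and lead to test frames with a constant gap and a common label. An algorithm that fills all slots publishes one of these frames in every round and never learns the label. Its violation is linear under one of the two labels.

\section{Related Work}
\label{sec:related}
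The closest work is that of Cai et al.~\cite{cai}, to whom the problem and its nested thresholds are due. Their algorithm extends the Lagrangian approach of Mahdavi, Yang and Jin~\cite{mahdavi} to multiple plays. Chen et al.~\cite{conucb} obtained $\tilde O(\sqrt T)$ regret and violation for two levels with stationary revenues. Neither~\cite{cai} nor~\cite{conucb} analyzes a constraint below the homepage.

A second line of work treats general stochastic constraints. Rates of $\tilde O(\sqrt T)$ are known for constrained MDPs with stochastic rewards~\cite{efroni}, with adversarial rewards~\cite{stradi24}, and with a constraint at every step~\cite{zuo}. These works charge a state through the visits it receives, which corresponds to $\alpha=1$ in \eqref{eq:vio}. Baheri~\cite{baheri} places constraints at several levels of a hierarchy, but observes the cost at each level in every round. On the negative side, Aggarwal~\cite{aggarwal} proved that regret $R$ forces violation $\Omega(\sqrt{T\log(T/R)})$ in online convex optimization with noisy constraint values. That trade-off is logarithmic, whereas ours is polynomial and can grow with the depth.

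Rare feedback has also been studied without constraints. Wang and Chen~\cite{wang} showed that small triggering probabilities hurt combinatorial semi-bandits in general, and that they do not if each arm's influence is weighted by its triggering probability. Our dependence on $\alpha$ is in the same spirit. Hou~\cite{hou} proved a regret lower bound of $\Omega(T^{1-1/d})$ for a restricted class of distributed policies on a tree with $d$ stages, where a parent must send jobs to a child so that the child can learn. His exponent resembles ours and also comes from traffic that thins along a path. In our problem the learner is centralized and unrestricted, users determine the traffic, and the thresholds keep the rare pages published.

Finally, our proofs use several known tools. Lemma~\ref{lem:test} is a standard two-point argument. The peeling in Lemma~\ref{lem:index} follows the analysis of MOSS~\cite{moss}. Entropic mirror descent for semi-bandits is treated in~\cite{abl}, its use over optimistic feasible sets in~\cite{stradi24}, and its analysis against changing comparators on such sets in~\cite{stradi26}. The new ingredients are the chain of forcing frames, the floors \eqref{eq:floor}, and the closing rule with its analysis.

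\section{Conclusion}
\label{sec:conclusion}
We determined the regret--violation frontier of the $n$-level links selection problem when every frame has a threshold and feedback requires a visit. For a fixed site shape, the lower and upper bounds agree up to constant factors. Square-root rates for both quantities are impossible from three levels on. Each further level raises the exponent if its threshold is at most $L-1$, and leaves it unchanged otherwise. The optimal dependence on the numbers of links and slots remains open, as does the frontier when every frame is promised a margin above its threshold.

\end{document}
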